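# Optimal Depth of Neural Operators for Boundary Integral Equations on Variable Geometries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural operators on variable geometries alternate kernel integrals with pointwise nonlinearities, and their depth has been explained by the Neumann series of the underlying boundary integral equation. A network is not confined to that series: it learns its kernels, has many channels, and can adapt to the geometry through nonlinear features. In this work, we determine how much depth these freedoms save for the exterior Laplace problem. In the worst case they save none. Over a class of geometries with a prescribed spectral gap, in every dimension $d\ge2$, the minimax relative error of $L$ kernel integral layers equals that of the Chebyshev iteration with $L$ operator applications, including the constant. The networks may have any width, any activation with a bounded Lipschitz derivative, and exactly evaluated singular kernels. For linear networks, the bound holds for arbitrary kernels, and it is approached by uniform potential flow past finite families of geometries fixed before training. The extremal geometries are Hashin–Shtrikman assemblages, arranged so that an approximate eigenvalue crosses the whole spectral interval while the nonlinear geometric features of the network barely change.

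## 1. Introduction

This paper determines how deep a neural operator must be to solve a boundary integral equation on variable geometries with one set of weights. Depth counts the kernel summations that each evaluation must perform in sequence.

We study the operator
$$\mathcal G^\dagger:(f,\Omega)\mapsto\eta=A^{-1}f,\qquad (A\eta)(x)=\frac12\eta(x)-\int_{\partial\Omega}n_x\cdot\nabla\kappa_\Delta(x-y)\,\eta(y)\,dS_y. \tag{1.1}$$
Here $\Omega\subset\mathbb R^d$ is an obstacle with outward unit normal $n_x$, and $\kappa_\Delta$ is the fundamental solution of $-\Delta$. The single layer potential $\mathcal S\eta=\int_{\partial\Omega}\kappa_\Delta(\cdot-y)\eta(y)\,dS_y$ solves the exterior Neumann problem with flux $-f$. The guiding example is potential flow with free stream $v_\infty$, where $f=v_\infty\cdot n_x$ and the velocity potential is $v_\infty\cdot x+\mathcal S\eta$.

Han, Huang, Wang, Zhang, and Zhou [1] base their multiscale point cloud neural operator (M-PCNO) on this formulation. They bound the error with which one layer reproduces one singular kernel integral. To argue that the inverse requires depth, they point to the Neumann series
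$$A^{-1}=2\sum_{j\ge0}(I-2A)^j, \tag{1.2}$$
and they observe that five layers outperform four on an exterior Neumann problem.

The series is only one way to use $L$ layers. A network could learn preconditioners, run many kernels in parallel, or estimate the spectrum of $A$ from the geometry and tune its iteration accordingly. We therefore ask: *can $L$ learned layers do better than $L$ steps of a classical iteration, uniformly over geometries?* We show that they cannot.

### 1.1. Contributions

Our results are as follows.

1. We find the exact minimax error of nonlinear kernel networks of each depth for (1.1). A linear network with two channels attains it. Additional layers that process only the geometry do not lower it.
2. We prove the same bound for linear networks with arbitrary kernels and local corrections, even when the input is a uniform flow and the finite test family is known in advance.
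3. For linear networks, we determine the optimal depth for the Neumann-to-Dirichlet map to within one layer.

### 1.2. Preliminaries and Literature Review

We first review approximation results for neural operators, and then the classical work used in the proofs.

#### 1.2.1. Neural Operator Approaches

Upper bounds on depth are often obtained by emulating an iterative solver, as in [2]. On compact sets of inputs, a single nonlocal layer is already universal [3]. For variable geometries, Harbrecht and Schwab [4] prove expression rates on families of diffeomorphic shapes. The work [5] approximates the Neumann–Poincaré operator $\frac12-A$ itself, with a lower bound caused by Fourier truncation and independent of depth. In electronic structure, Thomas, Chen, and Ortner [6] turn polynomial approximations of a matrix function into exponentially convergent many-body approximations. To our knowledge, no lower bound on the depth needed for (1.1) was known.

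#### 1.2.2. Classical Iterative Methods and Composites

Our upper bound is the classical Chebyshev iteration [7], applied in an energy norm in which $A$ is symmetric (see [8]). The closest lower bounds concern positive definite systems accessed through matrix–vector products. Their number must grow like the square root of the condition number times the logarithm of the inverse tolerance. This is due to Nemirovsky and Yudin [9] for deterministic algorithms, and to Dereziński, Epperly, and Meyer [10] for randomized ones. Those bounds hide the matrix behind an oracle. They do not apply here, because a neural operator sees the geometry and may apply many operators other than $A$, and because the hard instances must be actual geometries.

We use the coated balls of Hashin and Shtrikman [11] and the idea of lamination [12]. Spectral bounds for separated inclusions, of the kind in Lemma 3.1(i), go back to Bruno [13]; see also Lipton and Viator [14]. The averaging argument for linear networks is a form of Minsky–Papert symmetrization [15]. The main new ingredient is a family of geometries on which nonlinear features cannot detect the parameter that governs the solution.

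### 1.3. Organization

Section 2 states the main theorem, Section 3 constructs the extremal geometries, and Section 4 concludes. Appendix A proves the theorem. Appendices B and C prove the supporting lemmas.

## 2. Approximation of the Boundary Integral Resolvent

Let $d\ge2$. A *geometry* is a bounded open set $\Omega\subset\mathbb R^d$ with smooth boundary and connected exterior. Its components are called *bodies*. Let $H$ be the space of functions in $L^2(\partial\Omega)$ with zero mean on the boundary of each body. It contains the uniform flow datum $n_1=e_1\cdot n_x$.

For $f\in H$, let $u_f$ be harmonic in $\Omega$, with $\partial_nu_f=f$ and with zero mean on the boundary of each body. We use the energy inner product
$$\langle\eta,f\rangle_*=\int_{\partial\Omega}\eta\,\overline{u_f}\,dS=\int_\Omega\nabla u_\eta\cdot\nabla\overline{u_f}\,dx,\qquad\|f\|_*^2=\langle f,f\rangle_* .$$
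We extend it to $H^{-1/2}(\partial\Omega)$ by first subtracting the mean on each body, so that errors in these means are not penalized.

Let $\Pi$ be the orthogonal projection of $L^2(\mathbb R^d)^d$ onto gradients, with Fourier symbol $\xi\xi^T/|\xi|^2$. Put $P_f=1_\Omega\nabla u_f$. Since $\Delta\mathcal Sf=\operatorname{div}P_f$, we have $\nabla\mathcal Sf=\Pi P_f$. The interior normal derivative of $\mathcal Sf$ is $f-Af$. Hence $A$ preserves $H$, and
$$\nabla u_{Af}=P_f-\Pi P_f\quad\text{in }\Omega. \tag{2.1}$$
In particular, $A$ is symmetric for $\langle\cdot,\cdot\rangle_*$ and $0\le A\le I$.

Fix $0<a<\frac12$ and set $b=1-\frac a{d-1}$. We work with the class
$$\mathcal C_a=\bigl\{\Omega:\ a\|f\|_*^2\le\langle Af,f\rangle_*\le b\|f\|_*^2\ \text{ for all }f\in H\bigr\}.$$
Every geometry belongs to $\mathcal C_a$ for small $a$. In the plane, membership means exactly that $I-2A$ has norm at most $1-2a$. The relative error of a surrogate $\mathcal G$ is
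$$\operatorname{err}(\mathcal G;f,\Omega)=\frac{\|\mathcal G(f,\Omega)-A^{-1}f\|_*}{\|A^{-1}f\|_*},\qquad 0\ne f\in H .$$

**Kernel networks.** Let $\zeta_x=(n_x,\nabla_{\partial\Omega}n_x)$ collect the normal and the curvature. A kernel network of depth $L$ is a map $\mathcal G(f,\Omega)=g_L$, where
$$g_0(x)=\Psi_0\bigl(\zeta_x;f(x),x\bigr),\qquad g_\ell(x)=\Psi_\ell\bigl(\zeta_x;g_{\ell-1}(x),(\mathcal K_\ell g_{\ell-1})(x)\bigr),$$
$$(\mathcal K_\ell g)(x)=\mathrm{p.v.}\int_{\partial\Omega}\kappa_\ell(x-y)g(y)\,dS_y .$$
The hidden features have any finite dimensions. The matrix-valued kernels and the maps $\Psi_\ell$ are shared by all geometries and satisfy the following.

- **(A1) Kernel regularity.** We have $\kappa_\ell=\kappa_\ell^0+\kappa_\ell^1$. The part $\kappa_\ell^0$ is odd, smooth away from $0$, and homogeneous of degree $1-d$. The part $\kappa^1_\ell$ is Borel and is $O(|z|^{1-d+\alpha})$ on bounded sets, for some $\alpha>0$.
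- **(A2) Pointwise regularity.** Each $\Psi_\ell(\zeta;v)$ is continuous, and differentiable in $v$. The value $\Psi_\ell(\zeta;0)$, the Jacobian $D_v\Psi_\ell$, and the Lipschitz constant of this Jacobian in $v$ are uniformly bounded.

**Linear networks.** A linear network of depth $L$ is a map $\mathcal G(f,\Omega)=g_L$ given on each body $D$ by
$$g_0|_{\partial D}=\mathcal M^0_D(f|_{\partial D}),\qquad g_\ell|_{\partial D}=\sum_{D'}\mathcal M^\ell_{D,D'}(g_{\ell-1}|_{\partial D'}). \tag{2.2}$$
The sum runs over all bodies of $\Omega$. The maps $\mathcal M$ are arbitrary affine maps between spaces of vector-valued functions or distributions. They may depend in any way on the shapes and positions of the bodies in their subscripts.

**Theorem 2.1.** *Let $L\ge0$, let $T_{L+1}$ be the Chebyshev polynomial of degree $L+1$, and define*
$$E_L=\frac1{T_{L+1}\bigl(\frac{b+a}{b-a}\bigr)}=\frac{2\theta^{L+1}}{1+\theta^{2L+2}},\qquad\theta=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}.$$

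- **(P1) Upper bound.** *There is a network of depth $L$, which is both a kernel network and a linear network, with $\operatorname{err}(\mathcal G;f,\Omega)\le E_L$ for all $\Omega\in\mathcal C_a$ and $0\ne f\in H$.*

- **(P2) Lower bound for nonlinear networks.** *Every kernel network of depth $L$ satisfies*
$$\sup_{\Omega\in\mathcal C_a}\ \sup_{0\neq f\in H}\operatorname{err}(\mathcal G;f,\Omega)\ge E_L .$$
*This remains true if the network has any number of further layers in which $\mathcal K_\ell g_{\ell-1}$ does not depend on $f$.*

- **(P3) Lower bound for linear networks.** *For every $\delta>0$ there is a finite family $\mathcal F\subset\mathcal C_a$ such that every linear network of depth $L$ satisfies*
$$\max_{\Omega\in\mathcal F}\operatorname{err}(\mathcal G;n_1,\Omega)\ge E_L-\delta .$$

- **(P4) Neumann-to-Dirichlet map.** *Measure a boundary potential by the $L^2(\Omega)$ norm of the gradient of its harmonic extension. For $L\ge1$, the minimax relative error over $\mathcal C_a$ of linear networks of depth $L$ for the map $f\mapsto\mathcal SA^{-1}f$ lies between $E_L$ and $E_{L-1}$.*

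The proof is given in Appendix A.

**Remark 2.2 (Required depth).** A relative error $\varepsilon\in(0,1)$ is achievable on $\mathcal C_a$ if and only if
$$L+1\ge\frac{\operatorname{arccosh}(1/\varepsilon)}{\log(1/\theta)},$$
and $\log(1/\theta)\sim2\sqrt a$ as $a\to0$. For $d=2$ and $a=\varepsilon=0.01$, the least sufficient depth is 26, whatever the width. The truncated series (1.2) needs 227 layers.

**Remark 2.3 (Scope of the assumptions).** Factors of $n_x$ and $n_y$ can be absorbed in the maps $\Psi_\ell$. Thus (A1) covers all the Laplace and Stokes kernels in [1], their Ewald components, and truncated Fourier kernels with any number of modes. Assumption (A2) allows residual connections, GELU, and SoftSign curvature gates.

The one M-PCNO term not covered by (P2) is the tangential gradient of the hidden features. It is introduced in [1] to approximate the near field of a singular integral, which our networks evaluate exactly. Linear networks may contain tangential derivatives of any order, kernels at any length scale, and exact one-body and two-body solvers.

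**Remark 2.4 (Order of the quantifiers).** The two lower bounds are complementary. In (P2), the hard geometry depends on the network, its diameter is small, and the hard input has small amplitude. In (P3), the input is the unit free stream, and the network may be fitted to $\mathcal F$ at any resolution. In both cases the geometries are unions of many balls. The class $\mathcal C_a$ is not compact, so there is no conflict with universal approximation.

## 3. Extremal Geometries

In this section, we construct geometries with an explicit approximate eigenfunction of $A$. Put
$$\phi=b-a=1-\frac{da}{d-1}\in(0,1),\qquad\nu(t)=b-\phi t .$$
The approximate eigenvalue will be $\nu(t)$, which runs from $b$ to $a$ as a filling fraction $t$ runs from $0$ to $1$. The three lemmas below are proved in Appendix B.

### 3.1. Coated-Ball Assemblages

Let $U$ be a finite union of balls with disjoint closures. The *core* of a ball is the concentric ball with $\phi$ times its volume. Let $\Omega$ be the union of the cores.

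**Lemma 3.1.** *(i) The geometry $\Omega$ belongs to $\mathcal C_a$.*

*(ii) Let $m$ be constant on each ball of $U$ and zero outside $U$, and let $f=mn_1$. Then, for every real $t$,*
$$\|f\|_*^2=\phi\|m\|^2_{L^2},\qquad\|(A-\nu(t))f\|_*\le\|\Pi(me_1)-tme_1\|_{L^2(U)} .$$

By the Vitali covering theorem, any open box contains finitely many disjoint closed balls that fill as large a fraction of it as we wish, short of one.

### 3.2. Random Columns

For an integer $M$, divide the plate $V=(0,M^{-1})\times(0,1)^{d-1}$ into translates $Q_j$ of the column $Q=(0,M^{-1})\times(0,M^{-2})^{d-1}$. Fill at least a fraction $1-1/M$ of each column with balls. For a vector $z$ with entries $z_j\in\{0,1\}$, let $\Omega_z$ be the union of the cores in the columns with $z_j=1$.

Let $\mathbb E_t$ denote expectation when the $z_j$ are independent with mean $t$. All norms and pairings on the empty geometry are zero.

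**Lemma 3.2.** *For fixed $t\in(0,1)$, on the geometries $\Omega_z$,*
$$\mathbb E_t\|(A-\nu(t))n_1\|_*^2=o\bigl(\mathbb E_t\|n_1\|_*^2\bigr)\quad\text{as }M\to\infty .$$

The mean normalized response of a linear network to these geometries is a polynomial of degree at most $L$ in $t$. A nonlinear network may be able to measure $t$ and divide by $\nu(t)$, so (P2) needs a different family.

### 3.3. Sliding Slabs

Fix $0<\delta\le\frac12$ and a finite packing of $(0,1)^d$ by disjoint closed balls of total volume at least $1-\delta^2$. Let $1/h$ be an integer, and set
$$\epsilon=h^{L+1},\qquad N=\epsilon^{-2}.$$
Write $x=(x',x_d)$. Tile the slab $\mathbb R^{d-1}\times(0,1)$ by cubes of side $h$, each containing a scaled copy of the packing. For $t\in(0,1)$, take the $N$ translates of this slab by $(j/t)e_d$, $0\le j<N$. For an integer $R$, let $\Omega_{t,R}$ be the union of the cores with $x'\in(-R,R)^{d-1}$. On the core with center $c$, define
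$$f_t=e^{i\epsilon tc_1}n_1 .$$

**Lemma 3.3.** *On the geometries $\Omega_{t,R}$,*
$$\limsup_{R\to\infty}\frac{\|(A-\nu(t))f_t\|_*}{\|f_t\|_*}\le6\phi^{-1/2}(\delta+\sqrt\epsilon).$$

Changing $t$ only changes the distances between the slabs. The field of a uniformly charged plane does not depend on the distance from the plane, and Lemma A.1 gives the corresponding fact for every kernel $\kappa^0_\ell$. As a result, the geometric features of a network cannot detect $t$, although the response to $f_t$ depends on it.

## 4. Conclusion

We determined the exact worst-case relation between depth and accuracy for kernel integral networks solving the exterior Laplace problem. This confirms the need for depth suggested in [1], with the Chebyshev iteration in place of the Neumann series. Any gain from learning within these architectures must therefore use more about the geometries or inputs than the spectral gap. It remains open whether (P2) extends to networks that differentiate their hidden features or use ReLU, and whether the same rate governs geometries with a single body.

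## Appendix A. Proof of Theorem 2.1

We begin with two observations. Given $L+2$ distinct nodes $\nu_j\in[a,b]$, minimize $\max_j|r(\nu_j)|$ over polynomials $r$ of degree at most $L+1$ with $r(0)=1$. The minimum is $1/\sum_j|l_j(0)|$, where the $l_j$ are the Lagrange basis polynomials. It depends continuously on the nodes, and it equals $E_L$ at the Chebyshev extreme points. Hence, for each $\delta>0$, there is a finite set $\Theta\subset(0,1)$ such that
$$\max_{t\in\Theta}|\nu(t)q(t)-1|\ge E_L-\delta/2\quad\text{for every complex polynomial }q\text{ of degree at most }L. \tag{A.1}$$

Next, suppose that $\Omega\in\mathcal C_a$ and $\|\eta-A^{-1}f\|_*\le\mathsf e\|A^{-1}f\|_*$ with $\mathsf e\le1$. For $\nu>0$ we have $\|\nu A^{-1}f-f\|_*\le a^{-1}\|(A-\nu)f\|_*$. It follows that
$$\bigl|\nu\langle\eta,f\rangle_*-\|f\|_*^2\bigr|\le\mathsf e\|f\|_*^2+2a^{-1}\|(A-\nu)f\|_*\|f\|_* . \tag{A.2}$$
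Since $E_L<1$, we may assume in the lower bounds that the network has worst-case error $\mathsf e\le1$.

### Proof of (P1)

Define $q_L$ by $1-\nu q_L(\nu)=E_LT_{L+1}\bigl(\frac{b+a-2\nu}{b-a}\bigr)$. By the spectral theorem, $q_L(A)f$ has relative error at most $E_L$. Horner's rule evaluates it with $L$ updates of the form $(f,g)\mapsto(f,Ag+cf)$. Each update is a layer of both types, with kernel $\nabla\kappa_\Delta$. ∎

### Proof of (P2)

Fix $0<\delta\le\frac12$, choose $\Theta$ as in (A.1), and let $\mathcal I\subset(0,1)$ be its convex hull. We use the slabs of Section 3.3 with $t\in\mathcal I$. We let $R\to\infty$, then $h\to0$, and finally $\delta\to0$.

Constants $C$ may depend on the network, $a$, $d$, and $\delta$, but not on $h$, $t$, or $R$. We write $O(h^\infty)$ for a quantity that is $O(h^p)$ for every $p$. Such a quantity absorbs all powers of $N$ and $1/\epsilon$.

Let $\Sigma_t$ be the union of the boundaries of all cores in the $N$ infinite slabs. It is invariant under $\Lambda=h\mathbb Z^{d-1}$. By translating each slab, we identify all the $\Sigma_t$ with one measure space $\Sigma=\Lambda\times Y$, where $Y$ is a period cell. We call each $\{\lambda\}\times Y$ a cell. Let $\chi_R$ be the indicator of $x'\in(-R,R)^{d-1}$.

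A bounded operator $K$ on $L^2(\Sigma)$ that commutes with $\Lambda$ is the direct integral of its Bloch symbols $K(k)$, $k\in[-\pi/h,\pi/h]^{d-1}$. The symbol is the operator $e^{-ik\cdot x'}Ke^{ik\cdot x'}$ on periodic functions, that is, on $L^2(Y)$. The next lemma is proved in Appendix C.

**Lemma A.1.** *Let $K_t$ be the principal value operator on $\Sigma_t$ with a kernel $\kappa^0$ as in (A1). Its symbol is norm-continuous for $k\ne0$, and the following hold for $s,t\in\mathcal I$.*

*(i) $\|K_t(k)\|\le CN/h$.*

*(ii) $\limsup_{k\to0}\|K_t(k)-K_s(k)\|=O(h^\infty)$.*

*(iii) $\|K_t(\epsilon te_1)-B_t\|=O(h^\infty)$, where $B_t$ is smooth in $t$ and, on both $L^2(Y)$ and $L^4(Y)$,*
$$\|\partial_t^pB_t\|\le C_p\,\epsilon^p(h\epsilon)^{-1}\qquad(p\ge0).$$

We write $K_{\ell,t}$ and $B_{\ell,t}$ for these operators when $\kappa^0=\kappa^0_\ell$.

**Step 1: Linearization.** Apply the network to a dilate $\mu_R\Omega_{t,R}$ and pull all functions back to $\partial\Omega_{t,R}$. Dilation does not change $A$, relative errors, or the operators with kernels $\kappa^0_\ell$. For fixed $h$ and $R$, the coordinate input is $O(\mu_R)$, and Schur's test shows that the operators with kernels $\kappa^1_\ell$ have $L^2$ norm $O(\mu_R^\alpha)$. Choose one $\mu_R$ for all $t\in\Theta$ so that both are at most $1/R$. Then
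$$\mathcal K_\ell=\chi_RK_{\ell,t}\chi_R+O(1/R).$$
The descriptor $\zeta$ is periodic and independent of $t$.

Let $g^t_\ell$ be the features for the input $f=0$. Let $\gamma^t_\ell$ be the Jacobian $D_v\Psi_\ell$ along these features for $\ell\ge1$, and let $\gamma_0^t$ be the corresponding value of $\partial_f\Psi_0$. Extend all of them by zero to $\Sigma$. By (A2) and dominated convergence, the network has an $L^2$ derivative at $0$ in each direction $f$. It equals $\dot g_L$, where
$$\dot g_0=\gamma_0^tf,\qquad\dot g_\ell=\gamma^t_\ell\begin{pmatrix}I\\ \mathcal K_\ell\end{pmatrix}\dot g_{\ell-1}. \tag{A.3}$$

Apply the error bound to $\tau f$ and let $\tau\to0$. This gives first $\|g_L^t\|_*=0$ and then
$$\|\dot g_L-A^{-1}f\|_*\le\mathsf e\|A^{-1}f\|_*.$$
The last inequality extends to complex $f$, by adding the squared inequalities for the real and imaginary parts.

From now on take $f=f_t$, and put $J_R(t)=\langle\dot g_L,f_t\rangle_*/\|f_t\|_*^2$. Lemmas 3.1(i) and 3.3, together with (A.2), give
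$$\limsup_{R\to\infty}|\nu(t)J_R(t)-1|\le\mathsf e+12a^{-1}\phi^{-1/2}(\delta+\sqrt\epsilon),\qquad t\in\Theta. \tag{A.4}$$

**Step 2: The geometric features do not detect $t$.** For a family $u=(u_R)$ in $L^2(\Sigma)$, define
$$[u]=\limsup_{R\to\infty}|\partial\Omega_{t,R}|^{-1/2}\|u_R\|_{L^2(\Sigma)} .$$
The normalization does not depend on $t$. Call $u$ *slow* if $[u]<\infty$ and $[u(\cdot+\lambda)-u]=0$ for each $\lambda\in\Lambda$. We use two facts.

- **(S1)** If $u$ is slow, $\Psi(\zeta;\cdot)$ is uniformly Lipschitz, and $\Psi(\zeta;0)$ is bounded, then $\chi_R\Psi(\zeta;u)$ is slow.
- **(S2)** If $u$ is slow and $K$ is bounded and commutes with $\Lambda$, then $Ku$ is slow and $[Ku]\le[u]\limsup_{k\to0}\|K(k)\|$.

In (S1), only the cutoff needs comment. A slow family has vanishing normalized norm on a strip of fixed width along a face of $(-R,R)^{d-1}$, because any fixed number of disjoint translates of that strip carry asymptotically the same norm. Fact (S2) follows from Plancherel's theorem, since slowness forces the Bloch transform of $u_R$ to concentrate at $k=0$.

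We have $g^t_0=\chi_R\bigl(\Psi_0(\zeta;0,0)+O(1/R)\bigr)$. By induction, (S1), (S2), and Lemma A.1(i) show that $g^t_\ell$ is slow and $[g_\ell^t]\le C(N/h)^\ell$. For $s,t\in\Theta$, Lemma A.1(ii) and (S2) give
$$[g^t_\ell-g^s_\ell]+[\gamma^t_\ell-\gamma^s_\ell]\le C\frac Nh\,[g^t_{\ell-1}-g^s_{\ell-1}]+O(h^\infty)\,[g^s_{\ell-1}] .$$
The left side vanishes for $\ell=0$. Fix $s\in\Theta$ and write $\gamma_\ell=\gamma^s_\ell$. These families are uniformly bounded and slow, and
$$[\gamma^t_\ell-\gamma_\ell]=O(h^\infty),\qquad t\in\Theta. \tag{A.5}$$

**Step 3: Reduction to one cell.** For all $t\in\mathcal I$, define
$$v^t_0=\gamma_0\,e^{-i\epsilon t(x-c)_1}n_1,\qquad w^t_\ell=\begin{pmatrix}I\\ B_{\ell,t}\end{pmatrix}v^t_{\ell-1},\qquad v^t_\ell=\gamma_\ell w^t_\ell . \tag{A.6}$$
Here $c$ is the center of the sphere containing $x$, and $B_{\ell,t}$ acts on each cell separately.

The functions $w^t_\ell$ vanish where $\chi_R=0$. By Lemma A.1(iii), their $L^4$ norm on each cell is at most $C(h\epsilon)^{-\ell}|Y|^{1/4}$. For any family $\gamma$ bounded by a constant, Hölder's inequality therefore gives
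$$[\gamma w^t_\ell]\le C(h\epsilon)^{-\ell}[\gamma]^{1/2}. \tag{A.7}$$
Taking $\gamma=\gamma_\ell(\cdot+\lambda)-\gamma_\ell$ shows inductively that each $v^t_\ell$ is slow.

We claim that
$$[e^{-i\epsilon tx_1}\dot g_\ell-v^t_\ell]=O(h^\infty),\qquad t\in\Theta. \tag{A.8}$$
For $\ell=0$, this follows from (A.5). Comparing (A.3) with (A.6) produces three errors at each later layer.

1. The previous error is multiplied by at most $CN/h$.
2. The operator $e^{-i\epsilon tx_1}K_{\ell,t}e^{i\epsilon tx_1}-B_{\ell,t}$ acts on $v^t_{\ell-1}$. Its symbol tends to $K_{\ell,t}(\epsilon te_1)-B_{\ell,t}$ as $k\to0$. This error is $O(h^\infty)$ by (S2) and Lemma A.1(iii).
3. The term $(\gamma^t_\ell-\gamma_\ell)w^t_\ell$ is $O(h^\infty)$ by (A.5) and (A.7).

This proves (A.8).

**Step 4: The response is nearly polynomial.** On each core, $u_{f_t}=e^{i\epsilon tc_1}(x-c)_1$. Also, $\|f_t\|_*^2=|\Omega_{t,R}|$ is independent of $t$. Define
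$$\tilde J_R(t)=\frac1{|\Omega_{t,R}|}\int_\Sigma v^t_L\,e^{i\epsilon t(x-c)_1}(x-c)_1\,dS,\qquad t\in\mathcal I .$$
Since $|x-c|\le h$ and $h|\partial\Omega_{t,R}|\le C|\Omega_{t,R}|$, estimate (A.8) implies
$$\limsup_{R\to\infty}|J_R(t)-\tilde J_R(t)|=O(h^\infty),\qquad t\in\Theta. \tag{A.9}$$

In $\tilde J_R$, the parameter $t$ occurs only in two phase factors and in the $L$ operators $B_{\ell,t}$. Each of these operators costs a factor $C(h\epsilon)^{-1}$, and each derivative in $t$ gains a factor $\epsilon$. The Leibniz rule gives
$$|\partial_t^{L+1}\tilde J_R(t)|\le C\epsilon^{L+1}(h\epsilon)^{-L}=Ch,\qquad t\in\mathcal I .$$
Thus $\tilde J_R$ lies within $Ch$ of its Taylor polynomial of degree $L$. Combining this with (A.1), (A.4), and (A.9) yields
$$E_L-\delta/2-Ch\le\mathsf e+12a^{-1}\phi^{-1/2}(\delta+\sqrt\epsilon).$$
Letting $h\to0$ and then $\delta\to0$ gives $\mathsf e\ge E_L$.

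Finally, suppose there are further layers in which $\mathcal K_\ell g_{\ell-1}$ does not depend on $f$. Step 2 holds for any number of layers. In the further layers we may replace $\mathcal K_\ell$ by $0$ in (A.3), and $B_{\ell,t}$ by $0$ in (A.6). Only $L$ operators $B_{\ell,t}$ remain, so Step 4 is unchanged. ∎

### Proof of (P3)

Let $\mathcal F$ consist of the nonempty geometries $\Omega_z$ of Section 3.2. It is contained in $\mathcal C_a$ by Lemma 3.1(i).

Write (2.2) as a sum over all possible bodies, with the term for $D'\subset Q_j$ multiplied by $z_j$. For the input $n_1$, induction shows that $g_\ell|_{\partial D}$ is a polynomial in $z$ of degree at most $\ell$. Summing over the bodies that are present, we find that $\langle\mathcal G(n_1,\Omega_z),n_1\rangle_*$ is a polynomial in $z$ of degree at most $L+1$ with no constant term.

A monomial involving $p$ distinct variables has expectation $t^p$. Moreover, $\mathbb E_t\|n_1\|_*^2=\mathbb E_t|\Omega_z|$ is a positive multiple of $t$. Hence
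$$q(t)=\frac{\mathbb E_t\langle\mathcal G(n_1,\Omega_z),n_1\rangle_*}{\mathbb E_t\|n_1\|_*^2}$$
is a polynomial of degree at most $L$. Take expectations in (A.2), and apply the Cauchy–Schwarz inequality and Lemma 3.2. This gives
$$|\nu(t)q(t)-1|\le\mathsf e+o(1),\qquad t\in\Theta,$$
as $M\to\infty$, where the $o(1)$ term does not depend on the network. Fix $M$ so that this term is at most $\delta/2$, and apply (A.1). ∎

### Proof of (P4)

In the stated norm, $\mathcal S\eta$ has size $\|(I-A)\eta\|_*$. The network $\mathcal Sq_{L-1}(A)$ has depth $L$, and its relative error is at most $E_{L-1}$ by the spectral theorem.

Conversely, suppose a linear network of depth $L$ produces an approximation $\tilde\Phi$ of $\mathcal S\eta$, where $\eta=A^{-1}f$, with relative error at most $\mathsf e$. Let $\tilde\eta$ be $f$ plus the normal derivative of the interior harmonic extension of $\tilde\Phi$. This operation is linear and acts on each body separately. Carrying $f$ in an extra channel, we can thus compute $\tilde\eta$ by a linear network of depth $L$. Since
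$$\|\tilde\eta-\eta\|_*\le\mathsf e\|(I-A)\eta\|_*\le\mathsf e\|\eta\|_*,$$
(P3) gives $\mathsf e\ge E_L$. ∎

## Appendix B. Spectral Analysis of the Assemblages

### B.1. Proof of Lemma 3.1

(i) For real $f\in H$, identity (2.1) gives $\langle Af,f\rangle_*=\|P_f\|^2-\|\Pi P_f\|^2$, and
$$\|\Pi P_f\|^2=\sup_{w\in C_c^\infty(\mathbb R^d)}\int_{\mathbb R^d}\bigl(2P_f\cdot\nabla w-|\nabla w|^2\bigr)dx .$$
Restricting to $w\in H^1_0(U)$ gives a lower bound. Integrating only over $U$ and allowing $w\in H^1(U)$ gives an upper bound. Both problems decouple over the balls and over spherical harmonics.

Consider the unit ball, whose core has radius $\rho=\phi^{1/d}$. Let $u_f=r^jY_j$, with $Y_j$ a spherical harmonic of degree $j\ge1$, and put $s=2j+d-2\ge d$. The maximizer is
$$w=\Bigl(\frac js\min\{1,(\rho/r)^s\}+c\Bigr)r^jY_j .$$
Here $c=-\frac js\rho^s$ for the Dirichlet condition at $r=1$, and $c=(1-\frac js)\rho^s$ for the natural condition. The maximum is $(\frac js+c)\|P_f\|^2$. Therefore
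$$\inf_{j\ge1}\Bigl(1-\frac js\Bigr)(1-\rho^s)\le\frac{\langle Af,f\rangle_*}{\|f\|_*^2}\le1-\inf_{j\ge1}\frac js(1-\rho^s).$$
Since $j/s\ge1/d$ and $\rho^s\le\phi$, the right side is at most $1-(1-\phi)/d=b$.

Since $1-\frac js=\frac{s+d-2}{2s}$, the left side is at least $a$ provided that
$$\rho^s\le\psi(s):=1-2a+\frac{2a(d-2)}{s+d-2}\qquad(s\ge d).$$
We have $\psi(d)=\phi=\rho^d$. For $d=2$, the function $\psi$ is constant and the inequality is clear. For $d\ge3$, it is a sum of positive log-convex functions on $[0,\infty)$, hence log-convex, and $\psi(0)=1$. Thus $\psi(s)\ge\psi(d)^{s/d}=\rho^s$ for $s\ge d$.

(ii) Here $P_f=1_\Omega me_1$, which gives the first identity. For a ball $B$, Newton's theorem shows that $\Pi(1_Be_1)=e_1/d$ inside $B$. Outside $B$, this field is $|B|$ times a dipole field determined by the center of $B$. So outside a ball, its core produces $\phi$ times the field of the ball. Summing over the balls gives
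$$\Pi P_f=\frac{1-\phi}d\,me_1+\phi\,\Pi(me_1)\quad\text{in }\Omega .$$
By (2.1), $\nabla u_{(A-\nu(t))f}=\phi\bigl(tme_1-\Pi(me_1)\bigr)$ in $\Omega$, and the inequality follows. ∎

### B.2. Proof of Lemma 3.2

Let $Z$ be a box whose side along $e_1$ is $r$ times each of its other sides. By scaling and Plancherel's theorem,
$$\frac{\|\Pi(1_Ze_1)\|^2}{|Z|}=\beta(r):=\int\frac{\xi_1^2}{\xi_1^2+r^2(\xi_2^2+\dots+\xi_d^2)}\,\frac{|\widehat{1_{(0,1)^d}}(\xi)|^2}{(2\pi)^d}\,d\xi .$$
Dominated convergence gives $\beta(0+)=1$ and $\beta(\infty)=0$.

Put $m_z=\sum_jz_j1_{Q_j}$. By independence,
$$\mathbb E_t\|\Pi(m_ze_1)-t1_Ve_1\|^2=|V|\Bigl(t^2\bigl(1-\beta(1/M)\bigr)+t(1-t)\beta(M)\Bigr)=o(|V|).$$
The indicator $m$ of the selected balls satisfies $\|m-m_z\|^2\le|V|/M$, and $m=1_V$ on those balls. Lemma 3.1(ii) now gives
$$\mathbb E_t\|(A-\nu(t))n_1\|_*^2=o(|V|),\qquad\mathbb E_t\|n_1\|_*^2\ge t\phi(1-1/M)|V|.\qquad∎$$

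### B.3. Proof of Lemma 3.3

Put $k=\epsilon t$, $W=\bigcup_{j=0}^{N-1}(j/t,j/t+1)$, and $Z=(0,N/t)$. Write $f_t=mn_1$ as in Lemma 3.1(ii), and let $m_0=e^{ikx_1}\chi_R(x')1_W(x_d)$. Then
$$\|m_0\|^2=(2R)^{d-1}N,\qquad\|m-m_0\|\le(\delta+\epsilon h)\|m_0\|,\qquad\|f_t\|_*^2\ge\phi(1-\delta^2)\|m_0\|^2 .$$
After normalization, $|\widehat{\chi_R}|^2$ is an approximate identity. Therefore
$$\lim_{R\to\infty}\frac{\|\Pi(m_0e_1)-te^{ikx_1}\chi_R1_Z(x_d)e_1\|^2}{(2R)^{d-1}}=\frac1{2\pi}\int_{\mathbb R}\Bigl|\widehat{1_W}(\xi)\frac{k(ke_1+\xi e_d)}{k^2+\xi^2}-t\widehat{1_Z}(\xi)e_1\Bigr|^2d\xi .$$

We have $1_W=t1_Z+w'$, where $w$ is supported in $\overline Z$ and $|w|\le1$. Also, $|\widehat{1_Z}(\xi)|\le2/|\xi|$. The vector in the last integrand thus has length at most $k|\hat w(\xi)|+2t(k^2+\xi^2)^{-1/2}$. So the square root of the limit is at most
$$\epsilon\sqrt N+\sqrt{2/\epsilon}=(\epsilon+\sqrt{2\epsilon})\sqrt N .$$
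On the balls, $e^{ikx_1}\chi_R1_Z=m_0$. By Lemma 3.1(ii), the limit superior in the statement is at most
$$\frac{2(\delta+\epsilon h)+\epsilon+\sqrt{2\epsilon}}{\sqrt{\phi(1-\delta^2)}}\le6\phi^{-1/2}(\delta+\sqrt\epsilon).\qquad∎$$

## Appendix C. Kernel Analysis

We prove Lemma A.1 by a splitting of Ewald type. We use one standard result: the principal value operator with an odd kernel, smooth away from $0$ and homogeneous of degree $1-d$, is bounded on $L^p$, $1<p<\infty$, of a smooth closed hypersurface [16]. On a sphere, its norm does not depend on the radius, by scaling.

A tilde denotes the Fourier transform in the first $d-1$ variables, so that $\tilde\kappa(k,s)=\int\kappa(z',s)e^{-ik\cdot z'}dz'$.

### C.1. The Field of a Modulated Plane

For $k\ne0$ and $s\ne0$, homogeneity gives $\tilde\kappa^0(k,s)=F_\omega(|k|s)$, where $\omega=k/|k|$ and $F_\omega=\tilde\kappa^0(\omega,\cdot)$. We claim that
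$$|F_\omega^{(p)}(s)|\le C_p(1+|s|)^{-2}\qquad(s\ne0,\ |\omega|=1,\ p\ge0). \tag{C.1}$$

The full Fourier transform $\hat\kappa^0$ is odd, smooth away from $0$, and homogeneous of degree $-1$. The function $F_\omega$ is the inverse transform of the smooth function $\xi\mapsto\hat\kappa^0(\omega,\xi)$. By oddness,
$$\hat\kappa^0(\omega,\xi)=\xi^{-1}\hat\kappa^0(\omega/\xi,1)\quad\text{for both signs of }\xi .$$
Expand the right side in powers of $1/\xi$. This expresses $\hat\kappa^0(\omega,\xi)$ as a combination of $(1+i\xi)^{-j}$, $1\le j\le p+1$, plus a remainder that is $O((1+|\xi|)^{-p-2})$ together with its derivatives. All bounds are uniform in $\omega$.

The explicit terms have inverse transforms $s^{j-1}e^{-s}1_{s>0}/(j-1)!$, which satisfy (C.1). The inverse transform of the remainder satisfies (C.1) after two integrations by parts. This proves the claim.

### C.2. Short-Range Component

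Distinct slabs are at least $r_0=\min_{t\in\mathcal I}(1/t-1)>0$ apart. Using a smooth cutoff, write $\kappa^0=\kappa_{\rm short}+\kappa_{\rm long}$, where $\kappa_{\rm short}$ is supported in $|z|<r_0$ and $\kappa_{\rm long}$ vanishes near $0$.

The short-range symbol $K_{\rm short}(k)$ has kernel $\kappa_{\rm short}(z)e^{-ik\cdot z'}$, with $z=x-y$. It acts within each slab, so it does not depend on $t$. We check that it and its $k$-derivatives have norm $O(1/h)$ on $L^2(Y)$ and $L^4(Y)$.

On a single sphere, the kernel is $\kappa^0(z)+O(h^{-1}|z|^{2-d})$, and its $k$-derivatives are $O(|z|^{2-d})$. These contributions have norm $O(1)$. Distinct spheres are at least $h/C$ apart, and a ball of radius $r\ge h/C$ contains area at most $Cr^d/h$ of $\Sigma_t$. Schur's test bounds the interaction between distinct spheres by $C/h$.

### C.3. Long-Range Component

Every $z'$-derivative of $\kappa_{\rm long}(z',s)$ of positive order is integrable in $z'$, uniformly in $s$. Thus $\tilde\kappa_{\rm long}(k,s)$ is jointly continuous for $k\ne0$, and it is $O(|k|^{-p})$ for every $p\ge1$. For $s\ne0$,
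$$\tilde\kappa_{\rm long}(k,s)=F_\omega(|k|s)-\tilde\kappa_{\rm short}(k,s). \tag{C.2}$$
The last term vanishes for $|s|\ge r_0$. Its $k$-derivatives of positive order are uniformly bounded, because $|z'|^{2-d}$ is locally integrable in $\mathbb R^{d-1}$. By (C.2) it is bounded for $|k|=1$, and hence for $|k|\le1$. Therefore $\tilde\kappa_{\rm long}$ is bounded.

By Poisson summation over $\Lambda$, with the lattice sum understood as an $L^2$ Fourier series, the long-range symbol has kernel
$$h^{1-d}\sum_{q\in2\pi h^{-1}\mathbb Z^{d-1}}\tilde\kappa_{\rm long}(k+q,x_d-y_d)\,e^{iq\cdot(x'-y')}=h^{1-d}\tilde\kappa_{\rm long}(k,x_d-y_d)+O(h^\infty) \tag{C.3}$$
on $Y\times Y$. Each slab contributes area at most $Ch^{d-2}$ to $Y$. This proves (i) and the continuity statement, and shows that the remainder in (C.3) has operator norm $O(h^\infty)$.

If $x$ and $y$ lie in slabs $j$ and $j'$, then $x_d-y_d=(j-j')/t+\sigma$, where $|\sigma|<1$ and $\sigma$ does not depend on $t$. For $j=j'$, the main term of (C.3) is independent of $t$. For $j\ne j'$, it equals $h^{1-d}F_\omega(|k|(x_d-y_d))$, and the argument has the sign of $j-j'$ for every $t$. By (C.1), changing $t$ changes this term by at most $Ch^{1-d}N|k|$, which tends to $0$ with $k$. This proves (ii).

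Finally, let $B_t$ be $K_{\rm short}(\epsilon te_1)$ plus the operator given by the main term of (C.3) at $k=\epsilon te_1$. For almost every $(x,y)$, that term is
$$h^{1-d}\Bigl(F_{e_1}\bigl(\epsilon(j-j'+t\sigma)\bigr)-1_{j=j'}\,\tilde\kappa_{\rm short}(\epsilon te_1,\sigma)\Bigr).$$
The argument of $F_{e_1}$ does not change sign as $t$ varies. By (C.1), the $p$th derivative of this kernel in $t$ is at most
$$C_ph^{1-d}\epsilon^p(1+\epsilon|j-j'|)^{-2}.$$
Integration over one slab and summation over slabs give Schur integrals at most $C_p\epsilon^p(h\epsilon)^{-1}$. The short-range part contributes at most $C_p\epsilon^p/h$. This proves (iii). ∎
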